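# On the Convergence Rate of Newton Interior-Point Methods in the Absence of Uniform Strict Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

For monotone linear complementarity problems with no strictly complementary solution, El-Bakry, Tapia and Zhang [3] identified $1/4$ as the $Q_1$-factor of the duality gap of Newton interior-point methods whose steplengths tend to one. We show that such a barrier survives under strict complementarity that is not uniform. Our problems are strongly monotone and are posed on a probability space. The operator is the identity plus a map bounded from $L^1$ to $L^\infty$, and the set $\{x^*+y^*\le\theta\}$ has measure of order $\theta^r$, $r>0$.

Consider a feasible composite Newton method with $m$ solves per iteration, steplengths at most one, and a weak centrality condition. No choice of its parameters makes the gap decrease faster than $\beta_m^{(2+r)k}$, where $\beta_1=1/2$ and $\beta_{m+1}=\beta_m-\beta_m^2/2$. This rate is attained. For continuous data, a regular free boundary and steplengths tending to one, the $Q_1$-factor is exactly $1/8$ for Newton's method with vanishing centering, and exactly $27/512$ for Mehrotra's method. In these cases we also find the limiting profile of the Tapia indicators. Finally, steps along curves that span a bounded number of dimensions and stay in a two-sided neighborhood of the central path give at best linear convergence.

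**Keywords:** Interior-point methods, lower bounds, strict complementarity, $Q_1$-factors, predictor-corrector methods, the Tapia indicators.

**Abbreviated Title:** Convergence without Uniform Strict Complementarity

**AMS(MOS) subject classifications:** 65K, 49M, 90C

## 1 Introduction

Let $\Omega$ be a probability space. We study the linear complementarity problem of finding $x,y\in L^\infty(\Omega)$ with

$$y=Mx+q,\qquad (x,y)\ge0,\qquad \int xy=0. \tag{1.1}$$

The usual problem in $\mathbb R^n$ is the case of $n$ equally weighted points. Our first assumption describes a structure common in optimal control with bounds on the control.

**(A1)** $q\in L^\infty$ and $M=I+K$, where $\|Kz\|_\infty\le C_0\|z\|_1$ and $\int zMz\ge c_0\|z\|_2^2$ with $c_0>0$.

Problem (1.1) then has a unique solution $(x^*,y^*)$. We are interested in the function

$$\varphi(\theta)=\operatorname{meas}\{x^*+y^*\le\theta\},$$

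which measures how much of the solution is nearly degenerate.

**(A2)** For some $r,c_1,c_2>0$, we have $c_1\theta^r\le\varphi(\theta)$ for $0<\theta\le1$ and $\varphi(\theta)\le c_2\theta^r$ for $\theta>0$.

Thus strict complementarity holds almost everywhere, but not uniformly. Upper bounds of this type are familiar in function space, see Ulbrich and Ulbrich [14]. For the exact $Q_1$-factor and the indicators we need a third assumption.

**(A3)** $\Omega$ is a compact metric space with a Borel measure of full support, $q$ is continuous, and $K$ maps $L^1$ into $C(\Omega)$. For every $f\in C(\Omega)$, the quantity $\theta^{-r}\int_{\{x^*+y^*\le\theta\}}f$ has a limit as $\theta\to0$.

The typical case is a *regular free boundary*. Here $\Omega$ is the closure of a bounded Euclidean domain with normalized Lebesgue measure, and the data are continuous as in (A3). The zero set of $x^*-y^*$ is nonempty and interior, and near it $x^*-y^*$ is $C^1$ with nonzero gradient. The coarea formula then gives (A2) and (A3) with $r=1$.

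In $\mathbb R^n$, Ye and Anstreicher [17] obtained quadratic convergence from strict complementarity alone. Without it, Monteiro and Wright [8] ruled out superlinear convergence for a class of Newton methods, and El-Bakry, Tapia and Zhang [3] determined the factor $1/4$. Superlinear convergence was recovered with modified steps by Mizuno [7], Potra and Sheng [9], Sturm [12], and Stoer, Wechs and Mizuno [11].

In function space, Weiser [16] proved linear convergence of a short-step method. Ulbrich and Ulbrich [15] proved linear convergence of a primal-dual method, and superlinear convergence once a smoothing step is added. Superlinear convergence is also known after elimination of the control [10] and for semismooth Newton methods [4]. All of these are upper estimates. We know of no exact rate in this literature for the unsmoothed primal-dual iteration.

The proof in [3] uses the fact that a finite sum of positive sequences converges no more slowly than its slowest term. We determine what happens when the sum is an integral. Define

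$$\beta_0=1,\qquad \beta_{j+1}=\beta_j-\tfrac12\beta_j^2,\qquad \rho=\beta_m^{\,2+r}, \tag{1.2}$$

where $m$ is the number of solves per iteration. Under (A1), (A2) and a weak centrality condition, we prove that the gap of the feasible method of Section 2 is at least a constant times $\rho^k$. This holds for all centering parameters and all steplengths up to one. Standard parameter choices attain the rate $\rho$, and under (A3) it is the exact $Q_1$-factor. At a regular free boundary, $\rho=1/8$ for Newton's method and $\rho=27/512$ for Mehrotra's method. The constant $1/4$ of [3] is the formal endpoint $m=1$, $r=0$ of (1.2).

Section 2 describes the algorithm and analyzes one step. Section 3 contains the lower bound and the exact factor. Section 4 treats the Tapia indicators. Section 5 proves a linear lower bound for curved steps with arbitrary directions. Examples are given in Section 6 and concluding remarks in Section 7.

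## 2 A Generic Interior-Point Method

We call $(x,y)$ *strictly feasible* if $y=Mx+q$ and both functions are positive, bounded, and bounded away from zero.

Such points exist. For $\mu\ge0$ let $\psi_\mu(g)=(g+\sqrt{g^2+4\mu})/2$, a 1-Lipschitz function of $g$. By (A1), the map $x\mapsto\psi_{\eta\mu}(x-\eta(Mx+q))$ is a contraction of $L^2$ for small $\eta>0$. Its fixed point is the unique $x\ge0$ with $y=Mx+q\ge0$ and $xy=\mu$. Since $x=\psi_\mu(-Kx-q)$, this pair is bounded, and it is continuous under (A3). The value $\mu=0$ gives the solution, and the values $\mu>0$ give the central path.

### Algorithm 2.1

Fix an integer $m\ge1$ and a strictly feasible $(x^0,y^0)$. For $k=0,1,\dots$, do

1. Let $\mu_k=\int x^ky^k$, select $\sigma_k\in[0,1)$, and put $t_k=\sigma_k\mu_k$.
2. Starting from $\Delta x_0=\Delta y_0=0$, solve for $j=1,\dots,m$
$$\Delta y_j=M\Delta x_j,\qquad y^k\Delta x_j+x^k\Delta y_j=R_j, \tag{2.1}$$
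where $R_j=-x^ky^k-\Delta x_{j-1}\Delta y_{j-1}+t_k\mathbf 1_{\{j=m\}}$. Put $(\Delta x,\Delta y)=(\Delta x_m,\Delta y_m)$.
3. Select $\tau_k\in(0,1)$ and put $\alpha_k=\min(1,\tau_k\hat\alpha_k)$, where
$$1/\hat\alpha_k=\max\left(\operatorname{ess\,sup}(-\Delta x/x^k),\ \operatorname{ess\,sup}(-\Delta y/y^k),\ \tfrac12\right).$$
4. Put $(x^{k+1},y^{k+1})=(x^k,y^k)+\alpha_k(\Delta x,\Delta y)$.

The systems (2.1) are uniquely solvable because $M+y^k/x^k$ is coercive. Dropping the index $k$, their solutions satisfy

$$\Delta x_j=\frac{R_j+x\delta_j}{x+y},\qquad \Delta y_j=\frac{R_j-y\delta_j}{x+y},\qquad \delta_j=-K\Delta x_j. \tag{2.2}$$

Hence the directions are bounded and all iterates are strictly feasible. Whenever (A3) is assumed we take $x^0$ continuous, so that all iterates are continuous.

For $m=1$ this is the method of [3]. For $m\ge2$ it is a composite Newton, or multiple-corrector, method [2, 13]. By *Mehrotra's method* [5] we mean $m=2$ with $\sigma_k=(\mu_k^{\rm aff}/\mu_k)^3$. Here $\mu^{\rm aff}_k$ is the gap after the longest feasible step of length at most one along the affine-scaling direction $(\Delta x^{\rm aff},\Delta y^{\rm aff})$, which solves (2.1) with right-hand side $-x^ky^k$.

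We use two conditions on the iterates.

**(C1)** $\mu_k\to0$.

**(C2)** $(x^k+y^k)^2\ge\gamma\mu_k$ almost everywhere, for all $k$ and some $\gamma>0$.

The usual condition $x^ky^k\ge\gamma\mu_k$ implies C2. We avoid the usual form because it conflicts with $\sigma_k\to0$ and $\alpha_k\to1$. Indeed, by (3.8) of [3], the products at strictly complementary indices would then decrease faster than the gap. Proposition 2.1 will show that C2 has no such defect.

For a strictly feasible pair we write

$$s=x+y,\quad g=x-y,\quad p=xy,\quad u=g/s,\quad v=1-u^2=4p/s^2,$$

$$\mu=\int p,\qquad \lambda=\operatorname{ess\,inf}s,\qquad \varepsilon=\mu^\kappa,\qquad \kappa=\frac r{4+2r}<\frac12.$$

Also $g^*=x^*-y^*$, so that $|g^*|=x^*+y^*$. In this section we use only (A1) and the upper bound in (A2). The constants $c$, $C$ and those in $O(\cdot)$ depend only on $C_0,c_0,c_2,r,m,\gamma$.

The step will be described by the polynomials

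$$w_0(v)=0,\qquad w_{j+1}(v)=\tfrac12\left(v+w_j(v)^2\right).$$

They satisfy $w_j(1)=1-\beta_j$. Put $w=w_m$ and $\beta=\beta_m$. For $\alpha\in[0,1]$ put $a=1-\alpha(1-\beta)$, so that $\beta\le a\le1-\alpha/2$, and define the polynomial

$$\Phi(\alpha,v)=1-\frac{2\alpha w-\alpha^2w^2}{v}=1-\alpha+\alpha\,\frac{\alpha w_m^2-w_{m-1}^2}{v}.$$

**Lemma 2.1** *On $[0,1]$ each $w_j$ is nondecreasing, and $0\le w_j\le w_{j+1}\le1-\sqrt{1-v}\le v$. Moreover,*

$$\Phi(\alpha,v)\le1-\alpha+v, \tag{2.3}$$

$$\Phi(\alpha,v)\le a^2\quad\text{if}\quad\alpha\ge\bar\alpha:=1-\frac{\beta^2}{(1-\beta)^2}. \tag{2.4}$$

Note that $\bar\alpha=0$ for $m=1$ and $\bar\alpha=16/25$ for $m=2$.

**Proof:** The $w_j$ have nonnegative coefficients and no constant term, and $1-\sqrt{1-v}$ is a fixed point of their recursion. Induction gives the first assertions, and (2.3) follows.

For $v\in(0,1]$ let $\pi_j=w_{j-1}/w_j\in[0,1]$. Then $\pi_1=0$ and

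$$1/\pi_{j+1}=1+\tfrac12w_j(1-\pi_j^2).$$

By induction each $\pi_j$ is nonincreasing in $v$. Hence the positive part of

$$\Phi-(1-\alpha)=\alpha\,(w_m^2/v)\,(\alpha-\pi_m^2)$$

is nondecreasing in $v$. Since $\Phi(\alpha,1)=a^2$, we get $\Phi\le\max(1-\alpha,a^2)$. Finally, $a^2\ge1-\alpha$ when $\alpha\ge\bar\alpha$. $\square$

The next lemma shows that the coupling through $K$ is small compared with $\sqrt\mu$.

**Lemma 2.2** *(a) Let $z,f\in L^2$ and $0\le\Theta\le1$ satisfy $z=f-\Theta Kz$. Then $\|Kz\|_\infty\le C\|f\|_1$.*

*(b) Every strictly feasible pair with $\mu\le1$ satisfies*

$$\|\min(x,y)\|_1\le C\varepsilon\sqrt\mu,\qquad \|g-g^*\|_\infty\le C\varepsilon\sqrt\mu. \tag{2.5}$$

**Proof:** (a) Let $\delta=-Kz$, so that $\delta+K\Theta\delta=-Kf$. Since $\Theta^2\le\Theta$,

$$c_0\|\Theta\delta\|_2^2\le\int\Theta\delta\,M(\Theta\delta)\le\int\Theta\delta\,(\delta+K\Theta\delta)\le C_0\|\Theta\delta\|_2\|f\|_1.$$

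Therefore $\|\delta\|_\infty\le C_0(\|f\|_1+\|\Theta\delta\|_2)\le C\|f\|_1$.

(b) Monotonicity gives $\int(x-x^*)(y-y^*)\ge0$, and so

$$\int\min(x,y)\,|g^*|\le\int(xy^*+x^*y)\le\mu.$$

Also $\int\min(x,y)^2\le\mu$. Let $\theta=\mu^{1/(2+r)}$, so that $\mu/\theta=\varepsilon\sqrt\mu$ and $\varphi(\theta)\le c_2\varepsilon^2$. Splitting $\Omega$ at $|g^*|=\theta$ gives

$$\|\min(x,y)\|_1\le\mu/\theta+\sqrt{\mu\varphi(\theta)}\le C\varepsilon\sqrt\mu.$$

Next, $x=\min(x,y)+\max(g,0)$ and $x^*=\max(g^*,0)$. Hence $x-x^*=\min(x,y)+\Theta(g-g^*)$ for some $0\le\Theta\le1$. Since $g-g^*=-K(x-x^*)$, part (a) applies. $\square$

**Lemma 2.3** *Let $(x,y)$ be strictly feasible with $\mu\le1$ and $s^2\ge\gamma\mu$, and let $0\le t\le\mu$. Then $|g^*|\le Cs$, and pointwise*

$$\Delta x=-\tfrac12s\,w(v)+t/s+O(\varepsilon x),\qquad \Delta y=-\tfrac12s\,w(v)+t/s+O(\varepsilon y). \tag{2.6}$$

*In particular $\hat\alpha\ge1/(1+C\varepsilon)$. After a step of length $\alpha\in[0,1]$,*

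$$s^+=(1-\alpha w(v))\,s+2\alpha t/s+O(\alpha\varepsilon s), \tag{2.7}$$

$$p^+\le(\Phi(\alpha,v)+C\varepsilon)\,p+C\mu, \tag{2.8}$$

$$\mu^+=\int\Phi(\alpha,v)\,p+\alpha t+O(\alpha\varepsilon\mu). \tag{2.9}$$

**Proof:** By (2.5), $|g^*|\le|g|+C\sqrt\mu\le Cs$. Splitting $\Omega$ at the same $\theta$ as before,

$$\|\mu/s\|_1\le C\mu/\theta+\sqrt{\mu/\gamma}\;\varphi(\theta)\le C\varepsilon\sqrt\mu. \tag{2.10}$$

Lemma 2.1 gives $\frac12sw_j\le\min(x,y)\le2p/s$.

Suppose that $\Delta x_{j-1}=-\frac12sw_{j-1}+O(\varepsilon x)$ and $\Delta y_{j-1}=-\frac12sw_{j-1}+O(\varepsilon y)$. This is true for $j=1$. Then $\Delta x_{j-1}\Delta y_{j-1}=\frac14s^2w_{j-1}^2+O(\varepsilon p)$, and hence

$$R_j=-\tfrac12s^2w_j+t\mathbf 1_{\{j=m\}}+O(\varepsilon p).$$

By (2.5) and (2.10), $\|R_j/s\|_1\le C\varepsilon\sqrt\mu$. Lemma 2.2(a), applied to (2.2) with $\Theta=x/s$, gives $|\delta_j|\le C\varepsilon\sqrt\mu\le C\varepsilon s$. Substitution in (2.2) continues the induction when $j<m$ and gives (2.6) when $j=m$. The bound on $\hat\alpha$ and (2.7) follow at once.

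The numbers $x-\frac12\alpha sw$ and $y-\frac12\alpha sw$ lie in $[0,x]$ and $[0,y]$. Their product is $\Phi p$ and their sum is $(1-\alpha w)s$. Therefore

$$p^+=\Phi p+\alpha t(1-\alpha w)+\alpha^2t^2/s^2+O(\alpha\varepsilon(p+t)),$$

which implies (2.8). To obtain (2.9), integrate and use

$$\int w\le\frac2\lambda\|\min(x,y)\|_1\le C\varepsilon,\qquad \int\frac{t^2}{s^2}\le\frac\mu\lambda\|\mu/s\|_1\le C\varepsilon\mu.\qquad\square$$

The case $m=1$, $t=0$ of the lemma describes the affine-scaling step. It gives

$$\mu^{\rm aff}=\tfrac14\int vp+O(\varepsilon\mu)\le(\tfrac14+C\varepsilon)\mu. \tag{2.11}$$

We now show that C2 maintains itself near the solution, provided the steplengths are at least $\bar\alpha$.

**Proposition 2.1** *Let $0<\gamma\le\beta/2$ and $\bar\alpha<\tau<1$. There is $\bar\mu>0$ such that the following hold whenever $(x^0+y^0)^2\ge2\gamma\mu_0$.*

*(a) If $\mu_k\le\bar\mu$ and $\alpha_k\ge\bar\alpha$ for all $k$, then C2 holds.*

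*(b) Suppose $\mu_0\le\bar\mu$ and $\tau_k\ge\tau$ for all $k$. If $\sigma_k\le1/5$ for all $k$, or if Mehrotra's method is used, then C1 and C2 hold.*

**Proof:** We show that the inequality $\lambda^2\ge\gamma(1+B\varepsilon)\mu$ passes from each iterate to the next. The constant $B$ is fixed below. Then $\bar\mu$ is taken so small that $B\varepsilon\le1$ and that each term $C\varepsilon$ below is at most $\beta^2/4$. In particular the inequality holds for $k=0$.

Put $z=\gamma(1+B\varepsilon)\le\beta$. By (2.7), $s^+\ge(a-C\alpha\varepsilon)s+2\alpha t/s$. Squaring gives the first inequality below, and (2.4) and (2.9) give the second:

$$(\lambda^+)^2\ge z\mu\,(a^2+3\alpha\sigma-C\alpha\varepsilon),\qquad \mu^+\le D\mu,\quad D:=a^2+\alpha\sigma+C\alpha\varepsilon.$$

Here $\beta^2\le D\le1+\alpha(\sigma-\frac14)\le2$. With $C_1=2C/\beta^2$ it follows that

$$\frac{(\lambda^+)^2}{\mu^+}\ge z(1+\alpha\sigma-C_1\alpha\varepsilon)\ge\gamma\,(1+B\varepsilon+\alpha\sigma-2C_1\alpha\varepsilon).$$

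On the other hand $\varepsilon^+\le\varepsilon D^\kappa\le\varepsilon(1+\kappa\alpha(\sigma-\frac14))$, so

$$1+B\varepsilon^+\le1+B\varepsilon+\alpha\sigma-\tfrac14B\kappa\alpha\varepsilon.$$

The choice $B=8C_1/\kappa$ completes the induction and proves (a).

For (b) we run the same induction. For small $\bar\mu$, Lemma 2.3 gives $\alpha\ge(\tau+\bar\alpha)/2$, and (2.11) gives $\sigma\le1/5$ for Mehrotra's method. Thus $D\le1-\alpha/20$. The gap therefore stays below $\bar\mu$ and tends to zero. $\square$

Points of the central path with small gap are admissible starting points. For $m=1$, part (a) places no restriction on the parameters. In that case, under C1, the inequality in C2 need only be assumed for infinitely many $k$.

## 3 The $Q_1$-factor of the Gap Sequence

The $Q_1$-factor of the gap sequence is $\limsup\mu_{k+1}/\mu_k$. The mechanism that determines it is as follows. Put

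$$a_k=1-\alpha_k(1-\beta),\qquad h_k=a_0a_1\cdots a_{k-1}\ge\beta^k.$$

At iteration $k$, the points with $|g^*|$ of order $h_k$ or less behave as if they were degenerate. Their products have size $h_k^2$, and they occupy a set whose measure has size $h_k^r$. We first prove the corresponding lower and upper bounds.

**Proposition 3.1** *Assume (A1) and the upper bound in (A2). There are $\bar\mu,c>0$, depending only on $C_0,c_0,c_2,r,m,\gamma$, such that every run of Algorithm 2.1 that satisfies C2 and $\sup_k\mu_k\le\bar\mu$ has*

$$\lambda_k\ge c\sqrt{\mu_0}\,h_k,\qquad \mu_k\ge c\,\mu_0h_k^2\,\varphi(c\sqrt{\mu_0}\,h_k). \tag{3.1}$$

*Consequently, under (A1)–(A2), every run satisfying C1–C2 has a constant $c'>0$ with*

$$\lambda_k\ge c'h_k,\qquad \mu_k\ge c'h_k^{2+r}\ge c'\rho^k\qquad\text{for all }k. \tag{3.2}$$

*Its $Q_1$-factor is therefore at least $\rho$, however $\sigma_k$ and $\tau_k$ are chosen.*

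**Proof:** By (2.7), $\lambda_{k+1}\ge a_k\lambda_k(1-C\alpha_k\varepsilon_k)$. By C2, $\varepsilon_k\le C\lambda_k^{2\kappa}$. For small $\bar\mu$ these give

$$\left(\frac{h_{k+1}}{\lambda_{k+1}}\right)^{2\kappa}\le\left(\frac{h_k}{\lambda_k}\right)^{2\kappa}(1+C\alpha_k\varepsilon_k)\le\left(\frac{h_k}{\lambda_k}\right)^{2\kappa}+C\alpha_kh_k^{2\kappa}.$$

Since $a_k^{2\kappa}\le1-\kappa\alpha_k$, we have $\kappa\alpha_kh_k^{2\kappa}\le h_k^{2\kappa}-h_{k+1}^{2\kappa}$. Summation yields

$$(h_k/\lambda_k)^{2\kappa}\le\lambda_0^{-2\kappa}+C\le C\mu_0^{-\kappa},$$

which is the first part of (3.1).

For small $\bar\mu$, (2.5) and C2 give $\|g^k-g^*\|_\infty\le\lambda_k/4$. Where $|g^*|\le\lambda_k/4$ we therefore have $|g^k|\le\lambda_k/2$, and the identity $4p=s^2-g^2$ gives $p^k\ge3\lambda_k^2/16$. Hence $\mu_k\ge\frac3{16}\lambda_k^2\varphi(\lambda_k/4)$, which proves the second part.

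For (3.2), apply (3.1) from an iteration after which the gap stays below $\bar\mu$. $\square$

In the rest of this section and in Section 4, constants may depend on the run, and $k$ is taken large.

**Proposition 3.2** *Assume (A1)–(A2). Let a run of Algorithm 2.1 satisfy C1–C2, $\alpha_k\to1$ and $\limsup\sigma_k<\rho$. Then $\sum\varepsilon_k<\infty$ and*

$$\mu_k\le Ch_k^{2+r},\qquad p^k\le Ch_k^2,\qquad v^k\,(g^*)^2\le Ch_k^2. \tag{3.3}$$

*In particular $\mu_k^{1/k}\to\rho$.*

By Lemma 2.3, under C1–C2 the hypothesis $\alpha_k\to1$ holds whenever $\tau_k\to1$.

**Proof:** Eventually $\alpha_k\ge\bar\alpha$. By (2.4) and (2.9), $\limsup\mu_{k+1}/\mu_k\le\beta^2+\rho<1/2$. Hence $\sum\varepsilon_k<\infty$. Let $P_k=\|p^k\|_\infty$. By (2.8),

$$P_{k+1}\le(a_k^2+C\varepsilon_k)P_k+C_2\mu_k, \tag{3.4}$$

so $P_k$ also tends to zero geometrically.

Since $|g^*|\le Cs^k$, we have $v^k(g^*)^2\le CP_k$. Splitting $\Omega$ at $|g^*|=L\sqrt{P_k}$ gives

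$$\int v^kp^k\le CL^{-2}\mu_k+c_2L^rP_k^{1+r/2}.$$

Fix $\rho_0$ with $\limsup\sigma_k<\rho_0<\rho$, and then fix $L$ large. By (2.3) and (2.9),

$$\mu_{k+1}\le\rho_0\mu_k+CP_k^{1+r/2}. \tag{3.5}$$

Choose $A$ with $C_2+A\rho_0\le A\beta^2$, and put $V_k=P_k+A\mu_k$. Combining (3.4) and (3.5),

$$V_{k+1}\le a_k^2\left(1+C\varepsilon_k+CP_k^{r/2}\right)V_k.$$

The perturbations are summable, so $P_k\le V_k\le Ch_k^2$. This gives the last two bounds in (3.3).

Now (3.5) shows that $N_k:=\mu_k/h_k^{2+r}$ satisfies $N_{k+1}\le(\rho_0/\rho)N_k+C$. Hence $N_k$ is bounded. The final assertion follows from (3.2) and $h_k^{1/k}\to\beta$. $\square$

To obtain the limit of $\mu_{k+1}/\mu_k$ we need the shape of the iterates where $|g^*|$ is comparable to $h_k$. Consider

$$f(u)=\frac u{1-w(1-u^2)}.$$

By Lemma 2.1, this odd rational function maps $[-1,1]$ into itself and satisfies $f(u)>u$ on $(0,1)$. Also $f'(0)=1/\beta>1$.

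Koenigs' theorem [6, §8] states that if $f$ is analytic near $0$, $f(0)=0$ and $|f'(0)|\ne0,1$, then there is a unique analytic $U$ near $0$ with $U(0)=0$, $U'(0)=1$ and $f(U(\xi))=U(f'(0)\xi)$. By uniqueness, our $U$ is real and odd. The equation

$$U(\xi/\beta)=f(U(\xi)) \tag{3.6}$$

extends it to a continuous map from $\mathbb R$ to $[-1,1]$. Since $f(u)>u$ on $(0,1)$, the function $U$ is positive on $(0,\infty)$ and tends to $1$ at $+\infty$. For $m=1$ we have $f(u)=2u/(1+u^2)$ and $U=\tanh$.

**Lemma 3.1** *Assume (A3) and the hypotheses of Proposition 3.2. There is a positive $b\in C(\Omega)$ such that, for every $L>0$,*

$$\sup_{\{|g^*|\le Lh_k\}}\left|u^k-U\!\left(\frac{g^*}{b\,h_k}\right)\right|\to0.$$

**Proof:** All functions involved are continuous and the measure has full support, so our pointwise estimates hold everywhere. By (3.2) and (3.3), $\mu_k/\lambda_k^2\le C\mu_k^{r/(2+r)}\le C\varepsilon_k$. Thus (2.5)–(2.7) give

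$$\frac{s^{k+1}}{s^k}=1-\alpha_kw(v^k)+O(\varepsilon_k),\qquad g^{k+1}=g^k+O(\varepsilon_ks^k),\qquad u^k=\frac{g^*}{s^k}+O(\varepsilon_k).$$

It follows that $u^{k+1}=f(u^k)+o(1)$ uniformly on $\Omega$.

Put $b_k=s^k/h_k$. Since $0\le w(1)-w(v)\le Cu^2$ and $s^k\ge ch_k$, we get

$$|\ln b_{k+1}-\ln b_k|\le C\left((g^*/h_k)^2+\varepsilon_k\right).$$

The $h_k$ decrease geometrically. With $E_j=\sum_{i\ge j}\varepsilon_i$, summation gives

$$|\ln b_l-\ln b_j|\le C\left((g^*/h_l)^2+E_j\right)\qquad(l>j). \tag{3.7}$$

On the compact set $\Gamma=\{g^*=0\}$, the $b_k$ therefore converge uniformly to a positive continuous function $b$. Extend $b$ to a positive continuous function on $\Omega$.

The compact sets $\Omega_k=\{|g^*|\le Lh_k\}$ decrease to $\Gamma$. So, for fixed $j$,

$$\limsup_{k\to\infty}\ \sup_{\Omega_k}|\ln b_j-\ln b|\le CE_j.$$

Fix a large integer $n$ and use (3.7) with $l=k-n$. Note that $h_k/h_{k-n}\to\beta^n$. Letting first $k$ and then $j$ tend to infinity, we obtain

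$$\limsup_{k\to\infty}\ \sup_{\Omega_k}|\ln b_{k-n}-\ln b|\le CL^2\beta^{2n}.$$

Put $\xi=g^*/(bh_k)$, which is bounded on $\Omega_k$. On that set,

$$u^{k-n}=\beta^n\xi+O(\beta^{3n})+o(1)=U\!\left(\beta^n\left[\xi+O(\beta^n)+o(1)\right]\right).$$

The second equality uses the local inverse $U^{-1}(u)=u+O(u^2)$. The $O$-constants do not depend on $n$, and the $o(1)$ terms tend to zero uniformly as $k\to\infty$ with $n$ fixed. Applying $f$ a total of $n$ times and using (3.6),

$$u^k=U\!\left(\xi+O(\beta^n)+o(1)\right)+o(1).$$

Let $k\to\infty$ and then $n\to\infty$. $\square$

We can now prove the main result.

**Proposition 3.3** *Assume (A1)–(A3). Let a run of Algorithm 2.1 satisfy C1–C2 and $\alpha_k\to1$. If either*

1. *$\sigma_k\to\bar\sigma<\rho$, or*
2. *$r=1$ and the run is generated by Mehrotra's method,*

*then*

$$\lim_{k\to\infty}\frac{\mu_{k+1}}{\mu_k}=\rho=\beta_m^{\,2+r}.$$

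*In particular, for $r=1$ the $Q_1$-factor is $1/8$ when $m=1$ and $\sigma_k\to0$, and it is $27/512$ for Mehrotra's method.*

**Proof:** In case 2, (2.11) gives $\limsup\sigma_k\le1/64<27/512=\rho$. So Proposition 3.2 and Lemma 3.1 apply in both cases.

Let $\Psi$ be a polynomial with $0\le\Psi(v)\le v$ on $[0,1]$. We first show that

$$J_k(\Psi)=h_k^{-(2+r)}\int\Psi(v^k)\,p^k$$

converges. Fix $0<\ell<L$. By (3.3), the set $\{|g^*|\le\ell h_k\}$ contributes at most $C\ell^r$, and the set $\{|g^*|>Lh_k\}$ at most $CL^{-2}$.

On the remaining set use the identity $p=g^2(1-u^2)/(4u^2)$, the estimate $g^k=g^*+o(h_k)$, and Lemma 3.1. Uniformly in the point $\omega$, they give

$$h_k^{-2}\,\Psi(v^k)\,p^k=F(\omega,|g^*|/h_k)+o(1),$$

where

$$F(\omega,\eta)=\frac{\eta^2(1-U^2)\,\Psi(1-U^2)}{4U^2},\qquad U=U(\eta/b(\omega)).$$

The function $F$ is continuous on $\Omega\times[\ell,L]$. Partition $(\ell,L]$ into short intervals $(\eta_i,\eta_{i+1}]$ and freeze the second argument of $F$ on each. By (A2), the error in $J_k$ is at most $c_2L^r$ times the largest oscillation of $F$ over an interval. By (A3), each of the terms

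$$h_k^{-r}\int_{\{\eta_ih_k<|g^*|\le\eta_{i+1}h_k\}}F(\cdot,\eta_i)$$

converges. Refining the partition shows that $\limsup J_k-\liminf J_k\le C(\ell^r+L^{-2})$. Since $\ell$ and $L$ are arbitrary, $J_k(\Psi)$ converges.

Let $J$ be the limit for $\Psi=\Phi(1,\cdot)$. The numbers $N_k=\mu_k/h_k^{2+r}$ are bounded above and away from zero. Dividing (2.9) by $h_k^{2+r}$ gives

$$\rho N_{k+1}=J+\sigma_kN_k+o(1). \tag{3.8}$$

In case 1 we subtract consecutive instances of (3.8) and obtain

$$\rho\,|N_{k+1}-N_k|\le\bar\sigma\,|N_k-N_{k-1}|+o(1). \tag{3.9}$$

In case 2 let $J'$ be the limit for $\Psi(v)=v/4$. By (2.11),

$$\sigma_kN_k=J'^3/N_k^2+o(1),\qquad J'/N_k\le\tfrac14+o(1).$$

The mean value theorem now gives (3.9) with $\bar\sigma$ replaced by $2\cdot4^{-3}=16/512<\rho$.

In both cases $N_{k+1}-N_k\to0$. Therefore

$$\mu_{k+1}/\mu_k=a_k^{2+r}N_{k+1}/N_k\to\rho.\qquad\square$$

By Proposition 2.1(b), the hypotheses on the run can be met. Start on the central path with a small gap, and take the rules implemented in [3],

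$$\sigma_k=\min(0.2,\bar C\mu_k),\qquad \tau_k=\max(0.8,1-\bar C\mu_k).$$

At a regular free boundary, Newton's method then has factor exactly $1/8$. With the same $\tau_k$, Mehrotra's method has factor exactly $27/512$.

Further corrections help only polynomially. From $1/\beta_{j+1}=1/\beta_j+1/(2-\beta_j)$ we get $1/(m+1)\le\beta_m\le2/(m+2)$.

## 4 Convergence of the Tapia Indicators

In $\mathbb R^n$ the Tapia indicators have the three limits $1$, $\frac12$ and $0$, see [3, 8]. In our setting these values are joined by a fixed curve, whose width shrinks like $h_k$. We use the primal indicator of the full affine-scaling step,

$$T_p^k=\frac{x^k+\Delta x^{\rm aff}}{x^k}.$$

**Corollary 4.1** *Under the hypotheses of Lemma 3.1,*

$$T_p^k-\frac12\left(1+U\!\left(\frac{g^*}{b\,h_k}\right)\right)\to0\qquad\text{uniformly on }\Omega.$$

*For $m=1$ the profile is the logistic function $1/(1+e^{-2g^*/(bh_k)})$.*

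**Proof:** By (2.6) with $m=1$ and $t=0$,

$$T_p^k=x^k/s^k+O(\varepsilon_k)=\tfrac12(1+u^k)+O(\varepsilon_k).$$

On $\{|g^*|\le Lh_k\}$ apply Lemma 3.1. Elsewhere, for large $k$, (2.5) shows that $u^k$ has the sign of $g^*$, and (3.3) gives $1-|u^k|\le v^k\le CL^{-2}$. Since $U(\pm\infty)=\pm1$, letting $L\to\infty$ finishes the proof. $\square$

## 5 A Lower Bound for Curved Steps

In $\mathbb R^n$ the barrier $1/4$ can be overcome by moving along suitable polynomial arcs [11, 12]. Under (A1)–(A2), no such device gives superlinear convergence if the arcs are feasible, have bounded degree, and stay in a two-sided neighborhood. Bounds that depend only on the shape of a trajectory inside a neighborhood are known for line segments in linear programming, see [1]. Our argument counts dimensions.

For $0<\gamma<1$, let $\mathcal N(\gamma)$ be the set of strictly feasible pairs with $\mu\le1$ and $\gamma\mu\le xy\le\mu/\gamma$.

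**Proposition 5.1** *Assume (A1)–(A2). There is $\varrho\in(0,1)$, depending only on $\gamma$ and the constants in (A1)–(A2), with the following property. If a continuous curve in $\mathcal N(\gamma)$ lies in an affine subspace of dimension $d$, then the gaps $\mu$ and $\mu^+$ at its ends satisfy*

$$\mu^+>\varrho^{\,d+1}\mu.$$

**Proof:** Let $\Lambda>1$ be a constant fixed below. Put $\varrho=\Lambda^{-2}$ and $e_i=\sqrt\mu\,\Lambda^{-i}$. If the conclusion fails, the curve contains points $z_0,\dots,z_{d+1}$ with gaps $e_0^2,\dots,e_{d+1}^2$. We show that these points are linearly independent, which is impossible in an affine subspace of dimension $d$.

Choose $\eta\in(0,1)$ with $c_2\eta^r<c_1$. By (A2), each set $S_j=\{\eta e_j<|g^*|\le e_j\}$ has positive measure. For $z=(x,y)$, let $\zeta(z)$ be the function equal to $y$ where $g^*>0$ and to $x$ elsewhere. Let $A_{ij}$ be the mean of $\zeta(z_i)$ over $S_j$. Since $\zeta$ is linear, it suffices to prove that $(A_{ij})$ is nonsingular.

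Consider $z_i=(x,y)$ at a point where $g^*>0$. By (2.5), $|g-g^*|\le Ce_i$. Hence

$$y\le\sqrt p+\max(-g,0)\le Ce_i,\qquad yg^*\le yg+Ce_iy\le p+Ce_i^2\le Ce_i^2.$$

If also $g^*\le e_i$, then $x=y+g\le Ce_i$, and so $y=p/x\ge ce_i$. The points with $g^*<0$ are symmetric. Thus

$$A_{ii}\ge ce_i,\qquad 0\le A_{ij}\le Ce_i\min(1,e_i/e_j).$$

The rescaled entries $B_{ij}=e_i^{-3/2}A_{ij}e_j^{1/2}$ satisfy $B_{ii}\ge c$ and $0\le B_{ij}\le C\Lambda^{-|i-j|/2}$. Fix $\Lambda$ so that $2C/(\sqrt\Lambda-1)<c$. Then $(B_{ij})$ is strictly diagonally dominant, and hence nonsingular. $\square$

A polynomial arc of degree $d$ lies in an affine subspace of dimension at most $d$. The proposition places no restriction on how the arc is computed. It applies even if the method knows the solution.

## 6 Examples

**A problem in closed form.** Let $\Omega=[-1,1]$ with normalized Lebesgue measure, $M=I$ and $q(\omega)=-\omega$. Then $g^*=\omega$ and $r=1$. The full Newton step with $\sigma=0$ is $x^+=x^2/s$, $y^+=y^2/s$. In the variable $s$ this is the classical square-root iteration. One orbit, extended by continuity at $\omega=0$, is

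$$x^k=\frac{\omega}{1-e^{-2^{k+1}\omega}},\qquad y^k=\frac{\omega}{e^{2^{k+1}\omega}-1},\qquad x^ky^k=\frac{\omega^2}{4\sinh^2(2^k\omega)}.$$

At every $\omega\ne0$ the product converges to zero $Q$-quadratically. Nevertheless,

$$8^k\mu_k=\int_0^{2^k}\frac{\xi^2}{4\sinh^2\xi}\,d\xi\ \longrightarrow\ \frac{\pi^2}{24}.$$

Thus an integral of sequences, almost all of which have $Q_1$-factor zero, has $Q_1$-factor $1/8$.

**Optimal control.** Let $S$ be the solution operator of the Dirichlet problem for $-\Delta$ on a smooth bounded domain of dimension at most three. For $\nu>0$, $z_d\in L^2$ and a constant $z_0$, consider

$$\text{minimize}\quad\tfrac12\|Sz-z_d\|_2^2+\tfrac\nu2\|z\|_2^2\quad\text{subject to}\quad z\ge z_0.$$

With $x=z-z_0$, the optimality conditions are (1.1) with $K=\nu^{-1}S^2$ and a continuous $q$. The operator $S$ is self-adjoint and maps $L^2$ boundedly into $C(\Omega)$. By duality it also maps $L^1$ into $L^2$. Hence (A1) holds and $K$ maps $L^1$ into $C(\Omega)$. Whenever the free boundary is regular, the factors $1/8$ and $27/512$ apply.

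**Finite problems.** Let $M=I+n^{-1}(k_{ij})\in\mathbb R^{n\times n}$, where $(k_{ij})$ is positive semi-definite and $|k_{ij}|\le C_0$. Choose a nonnegative complementary pair with $x_i^*+y_i^*=i/n$, and put $q=y^*-Mx^*$. The solution is unique and strictly complementary. We have $\varphi(\theta)\le\theta$ for all $\theta>0$, and $\varphi(\theta)\ge\theta/2$ for $1/n\le\theta\le1$.

The constants in Propositions 2.1 and 3.1 do not depend on $n$. Take $m=1$ and start on the central path at a fixed $\mu_0\le\bar\mu$. Then every choice of parameters that keeps the gap below $\bar\mu$ gives

$$(x^k)^Ty^k/n\ \ge\ c\,8^{-k}\qquad\text{for }k\le\log_2n-C,$$

with $c$ and $C$ independent of $n$. The linear barrier thus persists for $\log_2n-O(1)$ iterations on these nondegenerate problems.

## 7 Conclusion

For problems satisfying (A1)–(A2), the best rate of Algorithm 2.1 under the weak centrality condition C2 is $\beta_m^{2+r}$. It depends only on the number of solves and on the exponent that measures the nearly degenerate set. At a regular free boundary, with steplengths tending to one, the exact $Q_1$-factors are $1/8$ for Newton's method with vanishing centering and $27/512$ for Mehrotra's method. Feasible arcs of bounded degree in a two-sided neighborhood cannot make the convergence superlinear. The superlinear methods of [4, 10, 15] apply a nonlinear pointwise operation to the iterate, which places them outside both classes.

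Our proofs require feasible iterates and the smoothing property of $K$. They do not cover obstacle problems or state constraints, and they give no bound for runs that violate C2 at all late iterations.
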